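\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Z}{\mathcal Z}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Controls on measurable sets for fourth order parabolic equations: insensitization in the plane and failure of null controllability in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fourth order parabolic equations with principal part $\partial_t+\Delta^2$, Navier boundary conditions, bounded space-time dependent coefficients in the terms of order at most two, and a globally Lipschitz $C^1$ nonlinearity vanishing at zero. In two space dimensions we prove null controllability from every measurable spatial set of positive measure. Still in the plane, for zero initial state and sources decaying like $e^{-M/\sqrt t}$, we obtain insensitizing controls whenever the control and observation sets overlap in positive measure. These results hold although strong unique continuation fails. In every dimension $n\ge2$, a nonzero solution of a linear equation in this class can be $O(\exp(-|x-x_0|^{-\theta}))$ for all times if $\theta<\sqrt2-1$, and cannot if $\theta>\sqrt2-1$. In all sufficiently high dimensions, we construct a linear equation with smooth coefficients which is neither null nor approximately controllable from a compact set of almost full measure.
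\end{abstract}

\section{Introduction}

Fix $T>0$ and a smooth bounded domain $D\subset\R^n$, $n\geq2$. The control set $\omega$ and the observation set $\OO$ are \emph{measurable} subsets of $D$. We put $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and
\begin{equation}\label{L}
\J y=(\partial_x^\alpha y)_{|\alpha|\le2},\qquad
Ly=\partial_ty+\Delta^2y+\sum_{|\alpha|\le2}a_\alpha\partial_x^\alpha y,\qquad a_\alpha\in L^\infty(Q;\R).
\end{equation}
The equation under study is
\begin{equation}\label{state}
\begin{cases}
Ly=F(\J y)+\chi_\omega v+f&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=y_0+\tau\hat y_0&\text{in }D.
\end{cases}
\end{equation}
The function $F$ is of class $C^1$, has bounded gradient and satisfies $F(0)=0$. The data $f\in L^2(Q)$ and $y_0\in L^2(D)$ are given, whereas the small number $\tau$ and the unit vector $\hat y_0\in L^2(D)$ are unknown. A control $v\in L^2(Q_\omega)$ \emph{insensitizes} the sentinel $\Phi(y)=\frac12\int_0^T\!\int_\OO|y|^2$ if
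\begin{equation}\label{insens}
\partial_\tau\Phi(y)|_{\tau=0}=0\qquad\text{for every }\hat y_0.
\end{equation}

The notion is due to Lions \cite{Li}. Bodart and Fabre \cite{BF} and de Teresa \cite{dT} treated semilinear heat equations by reducing \eqref{insens} to the control of a forward--backward cascade. For fourth order equations in several dimensions, the basic Carleman estimate is that of Guerrero and Kassab \cite{GK}, and semilinear null controllability was studied in \cite{Ka,YL2}. Our starting point is the paper of You and Li \cite{YL}. It deals with \eqref{state}--\eqref{insens} when $\omega$ and $\OO$ are open and intersect, $y_0=0$, and $e^{M/\sqrt t}f\in L^2(Q)$. Openness is used there twice: in the Carleman estimate, and in a cut-off argument inside $\omega\cap\OO$ which eliminates one of the two adjoint states.

Control from sets of positive measure was established for the heat equation in \cite{AEWZ}, and for time independent Lipschitz diffusion coefficients in \cite{BM}. The latter paper rests on the propagation of smallness of Logunov and Malinnikova \cite{LM}. Uniqueness from such sets also holds for second order parabolic equations with time dependent Lipschitz principal part and bounded lower order terms \cite{BZ}. For equations of higher order, the closest result we know is that of Escauriaza, Montaner and Zhang \cite{EMZ}, which requires analytic coefficients. That hypothesis excludes the equations obtained by linearizing \eqref{state}.

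Our aim is to find out whether positive measure can replace openness in the class \eqref{L}. We prove the following.
\begin{enumerate}[(A)]
\item \emph{In the plane it can} (Theorem \ref{main}). If $n=2$, $|\omega\cap\OO|>0$, $y_0=0$ and $e^{M/\sqrt t}f\in L^2(Q)$ for a suitable $M$, there is an insensitizing control. If $n=2$, $|\omega|>0$ and $f=0$, every initial state can be driven to zero.
\item \emph{Strong unique continuation fails, and the threshold is $\sqrt2-1$} (Theorem \ref{order}). Let $n\ge2$. For $\theta<\sqrt2-1$ there are smooth coefficients and a nonzero solution of $Lu=0$ with $|u|\le C\exp(-|x-x_0|^{-\theta})$ on $Q$. For $\theta>\sqrt2-1$ this is impossible, even with bounded coefficients.
\item \emph{In high dimensions null controllability from measurable sets fails} (Theorem \ref{high}). There is $n_0$ such that, for $n\ge n_0$, some linear equation with smooth coefficients is neither null nor approximately controllable from a compact set $\omega$, where $|D\setminus\omega|$ is as small as we wish.
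\end{enumerate}
We do not decide null controllability from measurable sets for $3\le n<n_0$, and our $n_0$ is very large. Statement (C) concerns the final state. We do not know whether \eqref{insens} alone can fail in high dimensions when $|\omega\cap\OO|>0$.

By (B), there is no doubling inequality uniform over small scales, so the usual approach to measurable sets is not available. We study instead the limits $h$ of $N^{-1}\log|u|$, where $N\to\infty$ is the doubling index. Carleman estimates make $h$ a viscosity subsolution of a degenerate nonlinear inequality. In the plane this inequality is uniformly elliptic at contact points with a cusp. Hence the doubling index decreases on most subsquares, although it may increase on the others, and this gives (A). Conversely, strict subsolutions with suitable bounds can be realized by solutions of equations of the form \eqref{L}. In high dimensions, concentration of measure produces such a subsolution which tends to $-\infty$ at a set of positive measure.

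Several tools are borrowed. The logarithmic limit is in the spirit of \cite{EI}, the local Carleman argument follows \cite{Ho}, and the use of cusps in a contact estimate comes from Imbert and Silvestre \cite{IS}. Counting subcubes by their doubling index is the method of \cite{LM}; nested cubes with summable indices also appear in \cite{TWZ}. The iteration in time is a version of those in \cite{Mi,AEWZ}. The counterexamples belong to the tradition of \cite{Pl,Al}, and use Gaussian beams \cite{Ra} and corrugations in the spirit of \cite{Na}.

Section 2 contains the Carleman estimates and the properties of $h$. Sections 3 and 4 prove (A) for linear and semi-linear equations. Section 5 proves (B), and Section 6 proves (C).

\section{Preliminaries}

We write $\|\cdot\|_X$ for the norm of $L^2(X)$, and $L^*z=-\partial_tz+\Delta^2z+\sum(-\partial)^\alpha(a_\alpha z)$. Boundary value problems for $L$ and $L^*$ are understood variationally in $V=H^2(D)\cap H^1_0(D)$. Their solutions satisfy the usual energy estimates in $C([0,T];L^2(D))\cap L^2(0,T;V)$, uniformly for $|a_\alpha|\le R$.

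We first recall the global Carleman estimate, with the lower order terms absorbed.

\begin{lemma}[{\cite{GK}; \cite[Theorem 3.2]{YL2}; see also \cite[Lemma 2.2]{YL}}]\label{global}
Let $\omega_0\subset D$ be open and nonempty. There are a constant $C$ and continuous functions $\alpha_0<0<\xi_0$ on $\overline D$, depending only on $D,\omega_0,R,T$, with the following property. Let $I=(t_1,t_2)\subset(0,T)$, $s\ge C\sqrt{|I|}$ and $\gamma(t)=s/\sqrt{(t-t_1)(t_2-t)}$. Every variational solution of $Lz=g$ or $L^*z=g$, with $g\in L^2(D\times I)$, satisfies
\[
\int_{D\times I}(\gamma\xi_0)^6e^{2\gamma\alpha_0}|z|^2\le C\int_{\omega_0\times I}(\gamma\xi_0)^7e^{2\gamma\alpha_0}|z|^2+C\int_{D\times I}e^{2\gamma\alpha_0}|g|^2 .
\]
\end{lemma}

Taking $s=C\sqrt{|I|}$ and using the energy estimate gives
\begin{equation}\label{open}
\|z(t_*)\|_D\le e^{C/\sqrt{|I|}}\big(\|z\|_{\omega_0\times I}+\|g\|_{D\times I}\big),
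\end{equation}
where $t_*=t_2$ for $L$ and $t_*=t_1$ for $L^*$.

Next we need a local estimate for a large class of weights. The dot product on $\mathbb C^n$ is bilinear. For $p\in\R^n\setminus\{0\}$ and a real symmetric matrix $H$, set
\[
\Z(p)=\{\zeta\in\mathbb C^n:\re\zeta=p,\ \re((\zeta\cdot\zeta)^2)=0\},\qquad H[\zeta]=H\zeta\cdot\bar\zeta .
\]
Thus $p+i\xi\in\Z(p)$ exactly when $|\xi-p|$ or $|\xi+p|$ equals $\sqrt2|p|$. In particular $\Z(p)$ is compact. If $e,\nu$ are orthonormal, then $e+i(se+b\nu)\in\Z(e)$ means $b^2=1\pm2s-s^2$. Consequently
\begin{equation}\label{root2}
b^2\le\sqrt2\,(1+s^2),
\end{equation}
and equality is attained at $s_0=\sqrt2-1$, $b_0=(1+2s_0-s_0^2)^{1/2}$.

\begin{lemma}\label{carleman}
Let $\phi$ be smooth and real near $x_0$, with $p=\nabla\phi(x_0)\ne0$. Assume that $\nabla^2\phi(x_0)[\zeta]>0$ on $\Z(p)$. There are a ball $B$ centered at $x_0$ and a constant $C$ such that
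\[
\sum_{|\alpha|\le2}N^{3-|\alpha|}\|e^{N\phi}\partial^\alpha u\|_B\le C\sum_{|\alpha|\le2}N^{|\alpha|}\|e^{N\phi}f_\alpha\|_B
\]
whenever $N\ge C$, $\lambda\in\R$, the functions $u\in H^2$ and $f_\alpha\in L^2$ are compactly supported in $B$, and $(\Delta^2+i\lambda)u=\sum\partial^\alpha f_\alpha$.
\end{lemma}

\begin{proof}
We may assume $\phi\in C_c^\infty(\R^n)$. In this proof let $\|v\|_s=\|(N^2-\Delta)^{s/2}v\|_{\R^n}$, $H=\nabla^2\phi(x_0)$ and $\mathcal D=\{w\in\mathbb C:\re(w^2)=0\}$. For $w\in\mathcal D$ put $P_w=e^{N\phi}(\Delta-w)e^{-N\phi}=P'+P''$, where
\[
P'=\Delta+N^2|\nabla\phi|^2-\re w,\qquad P''=-2N\nabla\phi\cdot\nabla-N\Delta\phi-i\im w .
\]
For $v\in C_c^\infty$, integration by parts gives
\begin{equation}\label{comm}
\|P_wv\|_0^2=\|P'v\|_0^2+\|P''v\|_0^2+\int\Big(4N\nabla^2\phi[\nabla v]+\big(4N^3\nabla^2\phi[\nabla\phi]-N\Delta^2\phi\big)|v|^2\Big).
\end{equation}
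There are $K,c>0$ such that $K\dist(\zeta\cdot\zeta,\mathcal D)^2+4H[\zeta]\ge c|\zeta|^4$ whenever $\re\zeta=p$. For large $|\zeta|$ the distance is comparable with $|\zeta|^2$. On bounded sets the inequality follows from the hypothesis and compactness. By homogeneity,
\[
KN^{-1}|\zeta\cdot\zeta-w|^2+4NH[\zeta]\ge cN^{-1}|\zeta|^4,\qquad\zeta=Np-i\xi,\quad\xi\in\R^n .
\]
For $N\ge2K$, multiply the first two terms on the right of \eqref{comm} by $2K/N$, freeze the coefficients at $x_0$, and use Plancherel's theorem. If $v$ is supported in $B_r(x_0)$, the error is at most $C(r+N^{-1})N^{-1}\|v\|_2^2$, uniformly in $w$. For small $r$ and large $N$ we obtain
\begin{equation}\label{second}
\|v\|_2\le CN^{1/2}\|P_wv\|_0 .
\end{equation}

Now let $v$ be supported in $B=B_{r/2}(x_0)$. Take $\chi\in C_c^\infty(B_r(x_0))$ equal to one on $B$, and put $z=(N^2-\Delta)^{-1}v$. The commutators of $P_w$ with $\chi$ and $\Delta$ do not depend on $w$, and $\|[\Delta,P_w]z\|_0\le CN\|z\|_2$. Hence
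\[
\|(1-\chi)z\|_2+\|P_w(\chi z)-\chi(N^2-\Delta)^{-1}P_wv\|_0\le CN^{-1}\|v\|_0 .
\]
Applying \eqref{second} to $\chi z$ gives $\|v\|_0\le CN^{1/2}\|P_wv\|_{-2}$. The two estimates and density yield $\|v\|_2\le CN\|P_wP_{-w}v\|_{-2}$. Take $w^2=-i\lambda$ and $v=e^{N\phi}u$, and use $\|e^{N\phi}\partial^\alpha f_\alpha\|_{-2}\le CN^{|\alpha|-2}\|e^{N\phi}f_\alpha\|_0$.
\end{proof}

Let $G\subset\R^n$ be a domain. We shall consider pairs $U=(\varphi,\psi)\in L^2(\R;H^2(G))^2$ satisfying
\begin{equation}\label{local}
L_2\varphi=b\varphi+k_1,\qquad L_1^*\psi=\chi_\OO\varphi-b\psi+k_2\qquad\text{in }G\times\R .
\end{equation}
Here $L_1,L_2$ have the form \eqref{L} with coefficients bounded by one, $\OO$ is any measurable set, $|b|\le\Lambda$, and $\|(k_1,k_2)\|_{G\times\R}\le\varepsilon$.

Such pairs arise from a cut-off in time. Let $I^d$ denote the $d$-neighborhood of an interval $I$. If $U$ solves \eqref{local} with $b=k_1=k_2=0$ on $G\times I^d$, then
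\begin{equation}\label{cut}
\big(e^{-\Lambda\dist(t,I)}-e^{-\Lambda d}\big)_+U\quad\text{solves \eqref{local} with }\ \varepsilon=\Lambda e^{-\Lambda d}\|U\|_{G\times I^d}.
\end{equation}

We call an upper semicontinuous function $h:G\to[-\infty,0]$ a \emph{profile} if it has the following property. Whenever $\phi$ is smooth, $h+\phi$ has a finite local maximum at $x_0$, and $\nabla\phi(x_0)\neq0$, there is $\zeta\in\Z(\nabla\phi(x_0))$ with $\nabla^2\phi(x_0)[\zeta]\le0$. This notion is invariant under translations, dilations and multiplication by positive numbers.

\begin{lemma}\label{limit}
Let $U_j$ solve systems \eqref{local} with parameters $\Lambda_j,\varepsilon_j$, and put $\mu_j(X)=\|\J U_j\|_{X\times\R}+\varepsilon_j$. Assume that $\mu_j(G)\le1$, $N_j\to\infty$ and $\Lambda_j/N_j^3\to0$. Along a subsequence there is a profile $h$ such that
\begin{equation}\label{ldp}
\limsup_j\frac{\log\mu_j(K)}{N_j}\le\max_Kh,\qquad\liminf_j\frac{\log\mu_j(X)}{N_j}\ge\sup_Xh
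\end{equation}
for all compact $K\subset G$ and all open $X\subset G$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $N_j^{-1}\log\varepsilon_j$ has a limit $h_*\in[-\infty,0]$, and $N_j^{-1}\log\mu_j(B)$ has a limit for every rational ball $B\subset G$. Let $h(x)$ be the infimum of the latter limits over the balls containing $x$. Then $h$ is upper semicontinuous, $h_*\le h\le0$, and \eqref{ldp} holds.

Suppose that $\phi$ and $x_0$ violate the definition of a profile. After subtracting a small multiple of $|x-x_0|^2$ from $\phi$, the maximum is strict and Lemma \ref{carleman} still applies. We have $h(x_0)>h_*$, because otherwise $\phi$ itself would have a local maximum at $x_0$. Shrink the ball $B$ of that lemma so that $x_0$ is the only maximum point of $h+\phi$ in $B$ and $h_*+\sup_B\phi<(h+\phi)(x_0)$.

Take $\chi\in C_c^\infty(B)$ equal to one near $x_0$. Apply Lemma \ref{carleman} to the Fourier transform in time of both components of $\chi U_j$. Since $\Lambda_j=o(N_j^3)$, all lower order terms and the coupling are absorbed. We get
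\[
\|e^{N_j\phi}\J(\chi U_j)\|_{B\times\R}\le CN_j^2\|e^{N_j\phi}\J U_j\|_{\supp\nabla\chi\times\R}+C\varepsilon_je^{N_j\sup_B\phi}.
\]
By \eqref{ldp}, applied to small balls, the left side has exponential rate at least $(h+\phi)(x_0)$. Both terms on the right have a strictly smaller rate. This is a contradiction.
\end{proof}

\begin{lemma}\label{growth}
Let $h$ be a profile in $G$, $\theta>\sqrt2-1$, $0<r<\varrho$ and $\overline B_\varrho(y)\subset G$. If $h\le-\lambda<0$ on $\overline B_r(y)$, then
\[
h(x)\le-\lambda r^\theta\big(|x-y|^{-\theta}-\varrho^{-\theta}\big)\qquad\text{for }r\le|x-y|\le\varrho .
\]
In particular, $\{h>-\infty\}$ is either empty or dense in $G$.
\end{lemma}

\begin{proof}
Let $-\phi$ be the right side. Then $h+\phi\le0$ on both boundary spheres. The Hessian of $\phi$ is a positive multiple of $(2+\theta)e\otimes e-\mathrm{Id}$, where $e$ is the radial direction. By \eqref{root2} it is positive on $\Z(\nabla\phi)$, so $h+\phi$ has no positive interior maximum. For the last assertion, let $\lambda\to\infty$ and use a chain of balls.
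\end{proof}

The next lemma is the only place in the proof of (A) where the dimension matters.

\begin{lemma}\label{planar}
Let $n=2$ and let $h\not\equiv-\infty$ be a profile in $G$. For almost every $x\in G$, the value $h(x)$ is finite and there is $C_x$ such that
\begin{equation}\label{holder}
h(z)\le h(x)+C_x|z-x|^{1/2}\qquad\text{for all }z\in G .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the Borel set of such points. It suffices to prove $|\mathcal G\cap B_{3r}(x_*)|\ge cr^2$, with an absolute $c>0$, whenever $h(x_*)>-\infty$ and $\overline B_{4r}(x_*)\subset G$. Indeed, such points $x_*$ are dense, so $G\setminus\mathcal G$ then has no density point. By invariance we may take $x_*=0$, $r=1$ and $h(0)\ge-1/4$.

Put $\phi(z)=-|z|^{1/2}$, and consider the semiconvex functions
\[
h^\epsilon(x)=\max_{|z|\le4}\big(h(z)-|x-z|^2/\epsilon\big).
\]
Let $\Gamma_\epsilon$ be the compact set of points $x$ at which $h^\epsilon+\phi(\cdot-y)$ attains its global maximum for some $y\in\overline B_1$. This maximum is at least $-5/4$. Hence $\Gamma_\epsilon\subset B_3$. For small $\epsilon$ and $x\in\Gamma_\epsilon$, it also follows that the maximum defining $h^\epsilon(x)$ is attained inside $B_4$.

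Consider a contact with $x\ne y$ at which $h^\epsilon$ is twice differentiable. Write $x-y=\rho e$ with $|e|=1$, and let $\nu\perp e$ be a unit vector. Then
\[
\nabla^2\phi(x-y)=\tfrac14\rho^{-3/2}(e\otimes e-2\nu\otimes\nu),\qquad
\nabla^2h^\epsilon(x)+\nabla^2\phi(x-y)=-\tfrac14\rho^{-3/2}P
\]
with $P\ge0$. A quadratic touching $h^\epsilon$ from above at $x$ gives, after translation and addition of a constant, a quadratic touching $h$ from above. The definition of a profile and the compactness of $\Z(e)$ therefore give $\zeta=e+i(se+b\nu)\in\Z(e)$ with $\nabla^2h^\epsilon(x)[\zeta]\ge0$. In other words,
\[
0\le P[e]+P[se+b\nu]\le2b^2-1-s^2 .
\]
Thus $b^2\ge1/2$. Since $s$ and $b$ are bounded, $e$ and $se+b\nu$ form a uniformly nondegenerate basis of $\R^2$. We conclude that $|P|\le C$.

At a contact with $x\neq y$, the identity $\nabla h^\epsilon(x)=-\nabla\phi(x-y)$ determines $y=Y(x)$. On the set of contacts with $|x-y|\ge1/k$, the map $Y$ is Lipschitz, because there the semiconvex function $h^\epsilon$ is touched from above by uniformly $C^{1,1}$ functions. Differentiating the identity gives $|\det DY|=\frac12\det P\le C$ almost everywhere on this set, independently of $k$ and $\epsilon$. Every $y\in B_1$ either belongs to $\Gamma_\epsilon$ or is a value of $Y$. The area formula yields $|B_1|\le(1+C)|\Gamma_\epsilon|$.

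The points which belong to $\Gamma_{1/j}$ for infinitely many $j$ therefore form a set of measure at least $c$. Since $h^\epsilon$ decreases to $h$, each of them maximizes $h+\phi(\cdot-y)$ over $\overline B_4$ for some $y$. At such a point $x$, the value $h(x)$ is finite and $h(z)\le h(x)+|z-x|^{1/2}$ on $\overline B_4$. As $h\le0$, this implies \eqref{holder}.
\end{proof}

\section{The linear case}

Throughout this section $n=2$. We first prove a local propagation of smallness for \eqref{local} in which only $\psi$ is observed. Let $S_0$ be the open unit square, and let $3S$ denote the square concentric with $S$ and three times as large. We begin with solutions whose doubling index is bounded.

\begin{lemma}\label{bounded}
Given $K,\eta>0$, there is $\delta>0$ with the following property. Let $U$ solve \eqref{local} in $G=3S_0$, where $\Lambda$, $\varepsilon$ and all the coefficients $a_\alpha$ are bounded by $\delta$. Suppose that $\|\J U\|_{S_0\times\R}=1$ and $\|\J U\|_{G\times\R}\le K$. Then $\|\psi\|_{E\times\R}\ge\delta$ for every measurable $E\subset S_0\cap\OO$ with $|E|\ge\eta$.
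\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\delta=\delta_j\to0$. The residual
\[
r=\big((\partial_t+\Delta^2)\varphi,\ (-\partial_t+\Delta^2)\psi-\chi_\OO\varphi\big)
\]
is $O(\delta_j)$ in $L^2(\R;H^{-2}(G))$. Take the Fourier transform in time. For large $j$, comparison of the integrals shows that at some frequency $\lambda_j$
\[
\frac{\|\J\hat U\|_G^2}{2K^2}+\frac{\|\hat r\|_{H^{-2}(G)}^2+\|\hat\psi\|_{E_j}^2}{\delta_j}<\|\J\hat U\|_{S_0}^2 .
\]
After normalization we obtain $u_j=(\varphi_j,\psi_j)$, bounded in $H^2(G)$, with $\|\J u_j\|_{S_0}=1$, $\|\psi_j\|_{E_j}\to0$ and
\[
(\Delta^2+i\lambda_j)\varphi_j\to0,\qquad(\Delta^2-i\lambda_j)\psi_j-\chi_{\OO_j}\varphi_j\to0\qquad\text{in }H^{-2}(G).
\]
Along a subsequence, $u_j\to(\varphi,\psi)$ weakly in $H^2$ and strongly in $H^1$.

This limit is zero. If $|\lambda_j|\to\infty$, we see this by dividing the equations by $\lambda_j$. Otherwise we may assume that $\lambda_j\to\lambda$, and that $\chi_{E_j}$ and $\chi_{\OO_j}$ have weak-$*$ limits $\rho_1\le\rho_2$. Then $\int\rho_1\ge\eta$, $\int\rho_1|\psi|^2=0$ and $(\Delta^2-i\lambda)\psi=\rho_2\varphi$. The function $\psi\in H^4_{\rm loc}$ vanishes on $\{\rho_1>0\}$, so $\Delta^2\psi$, and hence $\varphi$, vanish almost everywhere there. But $(\Delta^2+i\lambda)\varphi=0$, so $\varphi$ is analytic and $\varphi\equiv0$. Now $\psi$ is analytic too, and $\psi\equiv0$.

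Test the equations with $\chi\bar u_j$, where $\chi\geq0$ is a cut-off equal to one near $\overline{S_0}$, and take real parts. This gives $\int\chi|\Delta u_j|^2\to0$. By interior elliptic estimates $\|\J u_j\|_{S_0}\to0$, a contradiction.
\end{proof}

Now let $U$ solve \eqref{local} in $3S_0$ with $\varepsilon>0$, and let $N>0$ be a parameter. For a square $S$ of side $r$, define
\[
m(S)^2=\sum_{|\alpha|\le2}r^{2|\alpha|}\big(r^8\|\partial^\alpha\varphi\|^2_{S\times\R}+\|\partial^\alpha\psi\|^2_{S\times\R}\big),\qquad\mu(S)=m(S)+\varepsilon .
\]
For $S\subset S_0$ define also
\[
N(S)=\max\Big\{\log\frac{\mu(3S)}{\mu(S)},\ Nr\Big\}.
\]
To \emph{rescale $S$ to $S_0$}, we dilate space by $r^{-1}$ and time by $r^{-4}$, and transform $(r^4\varphi,\psi)$ unitarily. The new pair solves \eqref{local} with coefficients bounded by $r^2$, with $r^4\Lambda$ in place of $\Lambda$, and with a source of norm at most $r^4\varepsilon$. The norm of its jet on $S_0\times\R$ is $m(S)$.

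\begin{lemma}\label{step}
There is an absolute constant $A_0\geq2$ with the following property. If $\Lambda\le N^3/A_0$ and $N(S)\ge A_0$, then $S$ can be divided into $A^2$ equal squares $S'$, where $2\le A\le A_0$, so that
\begin{equation}\label{drift}
\mu(S')\ge e^{-A_0N(S)}\mu(3S)\ \text{ for all }S',\qquad
\frac1{A^2}\sum_{S'}\log\max\Big\{\frac{N(S')}{N(S)},\frac1{A_0}\Big\}\le-1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the assertion fails for $A_0=j$, for every $j$. Normalize $\mu(3S)=1$, rescale $S$ to $S_0$, and put $N_j=N(S)$. Since $r^4\Lambda\le N_j^3/j$, Lemma \ref{limit} gives a profile $h$ in $3S_0$. It satisfies $\max_{\overline{S_0}}h\ge-1$. In the rest of the proof, $C$ may depend on $h$ but not on $A$.

By density and compactness, every ball of radius $1/4$ centered in $\overline{S_0}$ contains a point where $h\ge-C$. Lemma \ref{growth} with $\theta=\varrho=1/2$ then shows that $\sup_{S'}h\ge-CA^{1/2}$ for every $S'$. By Lemma \ref{planar}, at least three quarters of the squares $S'$ contain a point where \eqref{holder} holds with $C_x\le C$. For these squares,
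\[
\max_{\overline{3S'}}h-\sup_{S'}h\le CA^{-1/2}.
\]
Fix $A$. The powers of $A$ in the definition of $m(S')$ do not affect exponential rates. By \eqref{ldp}, for large $j$, every $S'$ satisfies $\mu(S')\ge e^{-CA^{1/2}N_j}$ and $N(S')\le CA^{1/2}N_j$. Three quarters of them satisfy $N(S')\le CA^{-1/2}N_j$. The average in \eqref{drift} is thus at most $\log C-\frac14\log A$. Choosing $A$ large and then $j$ large gives a contradiction.
\end{proof}

\begin{proposition}\label{smallness}
Let $E\subset S_0\cap\OO$ have positive measure. There are $C>0$ and $\vartheta\in(0,1)$, depending only on $|E|$, such that
\[
\|\J U\|_{S_0\times I}\le e^{C/\sqrt d}\,\|\psi\|_{E\times I^d}^{\vartheta}\,\|\J U\|_{3S_0\times I^d}^{1-\vartheta}
\]
for every interval $I$, every $0<d\le1$, and every solution of \eqref{local} with $b=k_1=k_2=0$ in $3S_0\times I^d$.
\end{proposition}

\begin{proof}
We first consider the full system \eqref{local}. We claim that there is $C_1=C_1(|E|)>1$ such that
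\begin{equation}\label{claim}
N\ge C_1,\quad\Lambda\le N^3/A_0,\quad\mu(3S_0)\le1,\quad\mu(S_0)\ge e^{-N}
\quad\Longrightarrow\quad\|\psi\|_{E\times\R}+\varepsilon\ge e^{-C_1N}.
\end{equation}
Under these hypotheses $N(S_0)=N$. Subdivide repeatedly by Lemma \ref{step}, stopping at any square with $N(S)<A_0$. A uniformly distributed point of $S_0$ determines a chain $S_0\supset S_1\supset\cdots$.

The first inequality in \eqref{drift} gives $N(S')\le A_0N(S)$, so the logarithms in the second are bounded by $\log A_0$ in absolute value. By Taylor's formula there is $s\in(0,1)$, depending only on $A_0$, such that the average of $N(S')^s$ is at most $(1-s/2)N(S)^s$. Therefore
\[
\mathbb E\sum_kN(S_k)^s\le\frac2s\,N^s .
\]
In particular the chain stops almost surely. By Markov's inequality and $s<1$, we have $\sum_kN(S_k)\le CN$ outside a set of measure at most $|E|/2$. Hence some chain with this bound ends in a square $S$ satisfying $|E\cap S|\ge\frac12|E||S|$. By \eqref{drift} and the stopping rule,
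\[
\mu(S)\ge e^{-CN},\qquad\mu(3S)\le e^{A_0}\mu(S),\qquad r\le A_0/N,\qquad r^4\Lambda\le A_0^3/N .
\]
If $m(S)\le\varepsilon$, then \eqref{claim} follows at once. Otherwise, rescale $S$ to $S_0$ and divide by $m(S)$. For large $N$, Lemma \ref{bounded} applies with $K=2e^{A_0}$ and $\eta=|E|/2$. It gives $\|\psi\|_{E\times\R}\ge\delta\mu(S)/2$, which proves \eqref{claim}.

Now let $U$ be as in the statement, with nonzero left side. Normalize $\|\J U\|_{3S_0\times I^d}=3^{-7}$, and set
\[
N=\frac{C_2}{\sqrt d}+\log\frac2{\|\J U\|_{S_0\times I}},\qquad\Lambda=\frac{(C_1+1)N}d .
\]
If $C_2$ is large, the pair \eqref{cut} satisfies the hypotheses of \eqref{claim}, and $\varepsilon\le N^3e^{-(C_1+1)N}\le\frac12e^{-C_1N}$. Thus $\|\psi\|_{E\times I^d}\ge\frac12e^{-C_1N}$. This is the assertion, with $\vartheta=1/C_1$.
\end{proof}

We return to $D$. Let $L_1,L_2$ be operators of the form \eqref{L} with coefficients bounded by $R$. With the boundary conditions of \eqref{state}, consider the cascade
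\begin{equation}\label{cascade}
L_1y=\chi_\omega v+f,\quad y(0)=y_0;\qquad L_2^*q=\chi_\OO y,\quad q(T)=0,
\end{equation}
and its adjoint
\begin{equation}\label{adjoint}
L_2\varphi=0,\quad\varphi(0)=\varphi_0;\qquad L_1^*\psi=\chi_\OO\varphi,\quad\psi(T)=\psi_T .
\end{equation}

\begin{theorem}\label{observ}
Let $n=2$ and $|\omega\cap\OO|>0$. There is $M_0=M_0(D,\omega,\OO,R,T)$ such that, for all $\varphi_0,\psi_T\in L^2(D)$, the solution of \eqref{adjoint} satisfies
\[
\|\varphi(t)\|_D+\|\psi(T-t)\|_D\le e^{M_0/\sqrt t}\,\|\psi\|_{Q_\omega},\qquad0<t\le T/2 .
\]
\end{theorem}

\begin{proof}
Denote the left side by $\mathcal E(t)$. Choose a square $S$ with $3S\subset D$ and $|S\cap\omega\cap\OO|>0$, so small that the rescaled coefficients are bounded by one. Let $0<t'<t\le T/2$, $d=(t-t')/2$ and $I=(t-d,T-t+d)$.

Apply \eqref{open} to $\varphi$ on $(t-d,t)$ and to $\psi$ on $(T-t,T-t+d)$. The source in the second application is bounded by $C\|\varphi(t)\|_D$. Thus $\mathcal E(t)\le e^{C/\sqrt d}\|U\|_{S\times I}$. The energy estimate gives $\|\J U\|_{D\times I^d}\le C\mathcal E(t')$. By Proposition \ref{smallness},
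\[
\mathcal E(t)\le e^{C/\sqrt{t-t'}}\,\|\psi\|_{Q_\omega}^\vartheta\,\mathcal E(t')^{1-\vartheta}.
\]
Iterate this along $t_j=(1-\vartheta)^jt$. The function $\mathcal E$ is bounded, and
\[
\sum_{j\ge0}\frac{(1-\vartheta)^j}{\sqrt{t_j-t_{j+1}}}\le\frac C{\sqrt t}.
\]
Passing to the limit proves the theorem.
\end{proof}

\begin{theorem}\label{linear}
Let $n=2$ and $|\omega\cap\OO|>0$. There are $M,C$, depending only on $D,\omega,\OO,R,T$, such that \eqref{cascade} has a control $v\in L^2(Q_\omega)$ achieving
\begin{enumerate}[(i)]
\item $q(0)=0$, if $y_0=0$ and $e^{M/\sqrt t}f\in L^2(Q)$;
\item $q(0)=0$ and $y(T)=0$, if $y_0=0$ and $e^{M/\sqrt{t(T-t)}}f\in L^2(Q)$;
\item $y(T)=0$, if $f=0$ and $y_0\in L^2(D)$.
\end{enumerate}
In each case $\|v\|_{Q_\omega}$ is at most $C$ times the indicated norm of the data.
\end{theorem}

\begin{proof}
Solutions of \eqref{cascade} and \eqref{adjoint} satisfy
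\begin{equation}\label{dual}
(q(0),\varphi_0)+(y(T),\psi_T)=(y_0,\psi(0))+\int_Qf\psi+\int_{Q_\omega}v\psi .
\end{equation}
In case (i), consider only adjoint data with $\psi_T=0$. For these, the energy estimate gives $\|\psi(t)\|_D\le C\mathcal E(t/2)$. In case (ii), consider all adjoint data; then $\|\psi(t)\|_D\le C\mathcal E(\min\{t,T-t\})$. In case (iii), consider those with $\varphi_0=0$; then $\|\psi(0)\|_D\le C\mathcal E(T/2)$.

In each case Theorem \ref{observ} shows that $\psi|_{Q_\omega}\mapsto(y_0,\psi(0))+\int_Qf\psi$ is a well defined bounded functional on a subspace of $L^2(Q_\omega)$, with the required norm. Extend it to $L^2(Q_\omega)$, represent it by $-v$, and use \eqref{dual}.
\end{proof}

\section{The semi-linear case}

\begin{theorem}\label{main}
Let $n=2$, let $\omega,\OO\subset D$ be measurable, and let $F\in C^1$ have bounded gradient and satisfy $F(0)=0$. There is $M>0$, independent of $f$ and $y_0$, such that the following statements hold for \eqref{state}.
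\begin{enumerate}[(i)]
\item If $|\omega\cap\OO|>0$, $y_0=0$ and $e^{M/\sqrt t}f\in L^2(Q)$, there is an insensitizing control $v\in L^2(Q_\omega)$.
\item If in addition $e^{M/\sqrt{t(T-t)}}f\in L^2(Q)$, this control can be chosen so that $y(T)=0$ for $\tau=0$.
\item If $|\omega|>0$, $f=0$ and $\tau=0$, then for every $y_0\in L^2(D)$ there is $v\in L^2(Q_\omega)$ with $y(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (iii) we take $\OO=D$. For $z\in X=L^2(0,T;V)$ define
\[
L_1^z=L-\Big(\int_0^1\nabla F(s\J z)\,ds\Big)\cdot\J,\qquad L_2^z=L-\nabla F(\J z)\cdot\J .
\]
Their coefficients are bounded independently of $z$. Theorem \ref{linear} gives a control for the corresponding system \eqref{cascade}, with norm at most some $C_0$ independent of $z$. Let $\mathcal T(z)$ be the set of states $y$ produced by all controls of norm at most $C_0$ which achieve the relevant target. This set is nonempty and convex.

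By the energy estimate and maximal regularity, $y-e^{-t\Delta^2}y_0$ stays in a bounded subset of $L^2(0,T;H^4(D))\cap H^1(0,T;L^2(D))$. Hence all the sets $\mathcal T(z)$ lie in one compact convex subset of $X$.

The graph of $\mathcal T$ is closed. Indeed, if $z_k\to z$ in $X$, the coefficients converge boundedly and almost everywhere along a subsequence. Along a further subsequence, the controls converge weakly in $L^2(Q_\omega)$, and $y_k,q_k$ converge weakly in $X\cap H^1(0,T;V')$. We can pass to the limit in the equations and in the conditions at $t=0$ and $t=T$.

Kakutani's fixed point theorem gives $y\in\mathcal T(y)$. Since $F(0)=0$, this function solves \eqref{state} with $\tau=0$.

It remains to check \eqref{insens} in cases (i) and (ii). Let $y_\tau$ be the solution of \eqref{state} with the same control. Then $y_\tau\to y$ in $X$. The quotient $(y_\tau-y)/\tau$ solves a linear equation whose coefficients converge boundedly and in measure to those of $L_2^y$. It therefore converges in $X$ to the solution of $L_2^y\varphi=0$, $\varphi(0)=\hat y_0$. Thus
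\[
\partial_\tau\Phi(y_\tau)|_{\tau=0}=\int_Q\chi_\OO y\varphi=(q(0),\hat y_0)=0 .\qedhere
\]
\end{proof}

\section{The order of vanishing}

From now on $n\ge2$ is arbitrary. A smooth real function $h$ is called \emph{$\sigma$-strict} at $x$ if there are orthonormal vectors $e,\nu$ such that
\begin{equation}\label{strict}
\nabla h(x)\in\R e,\qquad\nabla^2h(x)[e]+\sqrt2\,\nabla^2h(x)[\nu]\ge\sigma .
\end{equation}
If $\sigma>0$, the Hessian then has an eigenvalue at least $\sigma/3$. Norms of derivatives are operator norms of multilinear forms. The next proposition turns strict functions into solutions.

\begin{proposition}\label{realize}
Let $E\subset D$ be compact and nonempty, let $d=\dist(\cdot,E)$, and let $h\in C^\infty(D\setminus E)$. Assume that there are $\delta,C>0$ with the following property. For every $x$ with $d=d(x)>0$ sufficiently small, there is $\sigma\in[d^{-2-20\delta},d^{-C}]$ such that on the ball $B_x=B(x,d^{1+\delta})$
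\begin{equation}\label{H}
h\text{ is $\sigma$-strict},\qquad h\le-d^{-\delta},\qquad|\nabla^ih|\le\sigma d^{\,2-i-\delta}\quad(i=1,2,3).
\end{equation}
Then there are real coefficients $a_\alpha\in C_c^\infty(D\times[0,T])$ and a real function $u\in C^\infty(\overline Q)$ such that
\[
Lu=0,\qquad u=\Delta u=0\ \text{on }\Sigma,\qquad u=0\ \text{on }E\times[0,T],\qquad u(t)\not\equiv0\ \text{for all }t .
\]
Moreover, $|u(x,t)|\le d^{-C'}\exp(\sup_{B_x}h)$ for some $C'$ and all $x\notin E$ near $E$.
\end{proposition}

\begin{proof}
In Steps 1--3 we work where $d$ is sufficiently small. Constants may depend on $n$, and $O(d^\infty)$ means $O(d^k)$ for every $k$.

\emph{Step 1. Avoiding critical points.} Let $\tilde d$ be a regularized distance to $E$, and put $s=\tilde d^{\,1+2\delta}$. Thus $s\asymp d^{1+2\delta}$ and $|\nabla^is|\le C_id^{1+2\delta-i}$. Define
\[
h_a(x)=h(x+s(x)a)\quad(|a|\le1),\qquad\hat h=\max_{|a|\le1}h_a .
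\]
The function $\hat h$ has local Lipschitz constant at most $d^{-C}$, and $\hat h(x)\le\sup_{B_x}h$.

Fix $x_0$, with its numbers $d$ and $\sigma$. Choose $a$ with $h_a(x_0)=\hat h(x_0)$, and put $x_1=x_0+s(x_0)a$. By the chain rule,
\[
|\nabla h_a(x_0)-\nabla h(x_1)|\le Cd^{2\delta}|\nabla h(x_1)|,\qquad|\nabla^2h_a(x_0)-\nabla^2h(x_1)|\le C\sigma d^\delta .
\]
Hence $h_a$ is $\sigma/2$-strict at $x_0$. Also $|\nabla^3h_a|\le C\sigma d^{-1-\delta}$ on $B(x_0,d^{1+\delta}/2)$.

Choose a unit vector $\upsilon$ with $\nabla^2h(x_1)[\upsilon]\ge\sigma/3$ and $\upsilon\cdot a\le0$. For $\gamma=d^{2\delta}$, the vector $(1-\gamma^2)a+\gamma\upsilon$ lies in the closed unit ball. The maximality of $a$ and Taylor's formula give
\[
0\ge-2s\gamma|\nabla h(x_1)|+\tfrac18\sigma s^2\gamma^2 .
\]
So $p=\nabla h_a(x_0)$ satisfies $|p|\ge c\sigma d^{1+4\delta}$, and
\begin{equation}\label{eps}
\epsilon:=\sigma^{1/2}/|p|\le Cd^{6\delta}.
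\end{equation}

\emph{Step 2. Approximate solutions.} Put $H=\sigma^{-1}\nabla^2h_a(x_0)$ and $e=p/|p|$. Take $\nu$ from \eqref{strict}, with its sign chosen so that $He\cdot\nu\ge0$. With the numbers $s_0,b_0$ introduced after \eqref{root2}, let
\[
\xi=s_0e+b_0\nu,\qquad\zeta_0=e+i\xi,\qquad\zeta=|p|\zeta_0 .
\]
Then $H[\zeta_0]\ge1/2$, $|\zeta_0|^2=2\sqrt2$ and $\zeta\cdot\zeta=2s_0|p|^2(-1+i)$.

Set $H_1=H-c_1\mathrm{Id}$, where $c_1=H[\zeta_0]/|\zeta_0|^2\ge1/6$. Since $H_1[e]+H_1[\xi]=0$, there is a real symmetric matrix $H_2$ with $H_2\xi=H_1e$, $H_2e=-H_1\xi$ and $|H_2|\le C|H_1|$. The matrix $A=H_1+iH_2$ satisfies $A\zeta_0=0$ and $|A|\le Cd^{-\delta}$.

Write $y=\sigma^{1/2}(x-x_0)$ and $\Psi=\zeta\cdot(x-x_0)+\frac12Ay\cdot y$. On $|y|\le2d^{-\delta}$ we have $|x-x_0|\le2d^{1+9\delta}$, and the cubic Taylor remainder of $h_a$ is $O(d^{6\delta})$. Therefore, on this ball,
\begin{equation}\label{below}
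\hat h(x_0)+\re\Psi\le\hat h(x)-|y|^2/12+1 .
\end{equation}
For any polynomial $\pi(y)$,
\[
(\Delta-\zeta\cdot\zeta)(e^\Psi\pi)=\sigma^{1/2}|p|\,e^\Psi\big(2\zeta_0\cdot\nabla_y\pi+\epsilon(\nabla_y+Ay)^2\pi\big).
\]
We take $\pi=\sum_{j\le m}\epsilon^j\pi_j$, where
\[
\zeta_0\cdot\nabla\pi_0=0,\qquad2\zeta_0\cdot\nabla\pi_{j+1}=-(\nabla+Ay)^2\pi_j,\qquad\pi_{j+1}|_{e^\perp}=0 .
\]
As $\zeta_0\cdot e\neq0$, these equations have unique polynomial solutions once $\pi_0|_{e^\perp}$ is prescribed. We use the following $n+2$ choices, where $e_1,\dots,e_{n-1}$ is an orthonormal basis of $e^\perp$:
\begin{equation}\label{data}
\pi_0|_{e^\perp}=1,\quad i,\quad y\cdot e_1,\ \dots,\ y\cdot e_{n-1},\quad(y\cdot\nu)^2 .
\end{equation}
In the supremum norm on $|y|\le2d^{-\delta}$, each step of the recursion costs a factor at most $C_jd^{-5\delta}$. By \eqref{eps}, $\epsilon^j|\pi_j|\le C_jd^{(j-2)\delta}$ there.

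Take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. For $t_0\in[0,T]$ define
\[
W=\re\Big(e^{\hat h(x_0)-(\zeta\cdot\zeta)^2(t-t_0)+\Psi}\,\chi(d^\delta y)\,\pi(y)\Big).
\]
The number $(\zeta\cdot\zeta)^2$ is purely imaginary. By \eqref{below}, for every space-time derivative $\partial^\beta$,
\[
|\partial^\beta W|\le C_{\beta,m}d^{-C_\beta}e^{\hat h},\qquad|\partial^\beta(\partial_t+\Delta^2)W|\le C_{\beta,m}d^{m\delta-C_\beta}e^{\hat h},
\]
where the exponents $C_\beta$ do not depend on $m$. Let $m=m(d)\to\infty$ so slowly that $C_{\beta,m}\le1/d$ for $|\beta|\le m$. After enlarging $C_\beta$, we get
\begin{equation}\label{beam}
|\partial^\beta W|\le C_\beta d^{-C_\beta}e^{\hat h},\qquad\partial^\beta(\partial_t+\Delta^2)W=O(d^\infty)e^{\hat h}.
\end{equation}

Call $W_1,\dots,W_{n+2}$ the functions corresponding to \eqref{data}. At $(x_0,t_0)$, apply to them the functionals
\[
W,\quad\Delta W,\quad\partial_{e_1}W,\ \dots,\ \partial_{e_{n-1}}W,\quad\partial_\nu^2W,
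\]
and divide by $e^{\hat h(x_0)}$. Up to $O(d^\infty)$ the resulting matrix is triangular. Its diagonal is $1,-2s_0|p|^2,\sigma^{1/2},\dots,\sigma^{1/2},2\sigma$, and its entries are at most $d^{-C}$. Consequently
\begin{equation}\label{rank}
\Big|\sum_jc_j\J W_j\Big|\ge d^Ce^{\hat h}|c|,\qquad c\in\R^{n+2},
\end{equation}
at $(x_0,t_0)$. By \eqref{beam}, the same holds in a space-time ball of radius $d^{C_1}$ around this point, after enlarging $C$ and choosing $C_1$ large.

\emph{Step 3. A random sum.} For every large $k$, cover the shell $\{2^{-k-1}\le d<2^{-k}\}\times[0,T]$ by at most $2^{Ck}$ of these balls. Let $u$ be the sum of all the associated functions $W_j$, with independent coefficients uniformly distributed in $[-1,1]$. The sum is locally finite off $E$, and $u$ satisfies \eqref{beam} for every outcome.

At a given point of the $k$-th shell, \eqref{rank} implies
\[
\mathbb P\big(e^{-\hat h}|\J u|\le\eta\big)\le(2^{Ck}\eta)^{n+2}.
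\]
The local Lipschitz constant of $e^{-\hat h}\J u$ near the shell is at most $2^{Ck}$. The shell has an $\eta$-net with $C\eta^{-n-1}$ points. So, for $\eta\le2^{-k-3}$, the probability that $e^{-\hat h}|\J u|\le\eta$ somewhere in the shell is at most $2^{C_2k}\eta$. Take $\eta=2^{-(C_2+1)k}$ and sum over all large $k$. Some outcome then satisfies $|\J u|\ge d^Ce^{\hat h}$ wherever $d>0$ is small. For this outcome, set
\begin{equation}\label{coeff}
a_\alpha=-\frac{(\partial_tu+\Delta^2u)\,\partial^\alpha u}{|\J u|^2}.
\end{equation}
Then $Lu=0$. By \eqref{beam} and $\hat h\le-d^{-\delta}$, all derivatives of $u$ and of $a_\alpha$ are $O(d^\infty)$. These functions therefore extend smoothly by zero to $E\times[0,T]$.

\emph{Step 4. Extension to $D$.} Let $w_1>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda_1$. Use a cut-off supported near $E$ to join $u$ to $e^{-\lambda_1^2t}w_1$. Off $E$, the jet of the resulting function $u_1$ can vanish only above a compact set $K\subset D\setminus E$.

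Take $\chi_1\in C_c^\infty(D\setminus E)$ equal to one near $K$. Consider the polynomials $\pi(x)$ of degree at most two for which $\J(u_1+\pi)$ vanishes somewhere. They form a smooth image of a set of dimension $n+1$ in a space of dimension $(n+1)(n+2)/2$, hence a null set. For a small $\pi$ outside this set, $u=u_1+\chi_1\pi$ has nonzero jet throughout $(D\setminus E)\times[0,T]$. Define the coefficients there by \eqref{coeff}. They vanish near $\partial D$, and all the assertions follow.
\end{proof}

\begin{theorem}\label{order}
Let $n\ge2$ and $x_0\in D$.
\begin{enumerate}[(i)]
\item If $0<\theta<\sqrt2-1$, there are real $a_\alpha\in C_c^\infty(D\times[0,T])$ and a nonzero smooth solution of $Lu=0$, $u=\Delta u=0$ on $\Sigma$, with $|u(x,t)|\le C\exp(-|x-x_0|^{-\theta})$ in $Q$.
\item If $\theta>\sqrt2-1$, the coefficients are bounded, and a variational solution of $Lu=0$ satisfies $\|u\|_{B_r(x_0)\times(0,T)}=O(\exp(-r^{-\theta}))$ as $r\to0$, then $u=0$.
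\end{enumerate}
\end{theorem}

\begin{proof}
Take $x_0=0$.

(i) Choose $\theta<\theta_1<\sqrt2-1$ and $h=-|x|^{-\theta_1}$. The expression in \eqref{strict} equals $\theta_1(\sqrt2-1-\theta_1)|x|^{-2-\theta_1}$. Proposition \ref{realize} applies with $E=\{0\}$ and any $\delta<\theta_1/20$.

(ii) Choose $\sqrt2-1<\theta_1<\theta$. There is $C_*>1$ with the following property. For every $A\ge2$ there is $C_A$ such that, for $N\ge C_A$ and any solution of $Lw=0$ in $B_3\times I^1$ with coefficients bounded by one,
\begin{equation}\label{three}
\|\J w\|_{B_3\times I^1}\le1,\quad\|\J w\|_{B_1\times I}\ge e^{-N}\quad\Longrightarrow\quad\|\J w\|_{B_{1/A}\times I^1}\ge e^{-C_*A^{\theta_1}N}.
\end{equation}
Otherwise, take counterexamples with $N\to\infty$. Apply \eqref{cut} and Lemma \ref{limit} with $U=(w,0)$, $\OO=\emptyset$ and $\Lambda=N^2$. The profile satisfies $\max_{\overline B_1}h\ge-1$, and $h\le-C_*A^{\theta_1}$ on $B_{1/A}$. This contradicts Lemma \ref{growth}, with $r=1/(2A)$ and $\varrho=2$, as soon as $C_*2^{-\theta_1}(1-2^{-\theta_1})>1$.

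Fix $A$ with $C_*A^{\theta_1}<A^\theta$, and normalize $\|\J u\|_Q\le1$. Let $I_0\Subset(0,T)$ be an interval. Put $r_k=r_0A^{-k}$, and let $I_{k+1}$ be the $r_k^4$-neighborhood of $I_k$. For small $r_0$, all the $I_k$ stay in a compact subset of $(0,T)$. Suppose that $N_k=-\log\|\J u\|_{B_{r_k}\times I_k}$ is finite for $k=0$. Rescaling \eqref{three} gives
\[
N_{k+1}\le C_*A^{\theta_1}\big(N_k+2\log(1/r_k)+C_A\big).
\]
Thus $N_k\le C(C_*A^{\theta_1})^k=o(r_k^{-\theta})$. On the other hand, Caccioppoli's inequality gives $e^{-N_k}\le Cr_k^{-2}\|u\|_{B_{2r_k}\times(0,T)}$, which contradicts the hypothesis. Hence $u=0$ on $B_{r_0}\times I_0$. By \eqref{open}, $u(t)=0$ for $t$ in the interior of $I_0$, and $I_0$ was arbitrary.
\end{proof}

\section{The high dimensional case}

We now construct a function satisfying \eqref{H} near a set of positive measure. Fix
\[
J=10^4,\qquad\eta=1/J .
\]
Let $K$ be a closed cube of side $\ell$, let $\sigma>0$, and let $\Gamma$ be a positive integer. We say that a smooth function $h$ has \emph{type $(\sigma,\Gamma)$ on $K$} if, on $K$,
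\[
h\text{ is $\sigma$-strict},\qquad h\le-\sigma\ell^2,\qquad|\nabla^2h|\le\Gamma\sigma,\qquad|\nabla^3h|\le\Gamma\sigma/\ell .
\]
The type is inherited by subcubes. The number $\sigma\ell^2$ plays the role of the doubling index. The next lemma increases it on most subcubes when $\Gamma$ is not too large. Compare this with Lemma \ref{step}.

\begin{lemma}\label{gain}
There is $n_0$ such that the following holds for $n\ge n_0$. Let $h$ have type $(\sigma,\Gamma)$ on a cube $K\subset\R^n$ of side $\ell$, and put $P=n\Gamma$ and $\Xi=n^JP^{20}$. There are a smooth function $g\le0$ supported in $K$ and a division of $K$ into equal cubes of side $\ell'\in[\ell/\Xi,\ell/2]$ such that:
\begin{enumerate}[(i)]
\item $\dist(\supp g,\partial K)\ge\ell/\Xi$, $|\nabla g|\le\Xi\sigma\ell$, and $h+g$ has type $(\sigma/2,\Xi)$ on $K$;
\item on a family of subcubes of proportion exactly $1-\eta$, the function $h+g$ has type $(\sigma',n)$, where
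\[
\sigma'\le\Xi\sigma,\qquad\sigma'\ell'^2\ge n^{J/12}P^{-24}\,\sigma\ell^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\sigma=\ell=1$. All constants in this proof are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in $h$ and $\Gamma$.

\emph{Step 1. Freezing the gradient.} On a subcube of side $1/P$, the Hessian of $h$ varies by at most $n^{-1/2}$. So there is a fixed unit vector $\upsilon$ with $\nabla^2h[\upsilon]\ge1/4$ on that subcube. The set $\{|\nabla h|<P^{-2}\}$ meets each of its segments parallel to $\upsilon$ in length at most $8P^{-2}$. The projection of the subcube onto $\upsilon^\perp$ has measure at most $\sqrt nP^{1-n}$. This set therefore occupies a proportion at most $8\sqrt n/P=o(1)$ of $K$.

Divide $K$ into cubes $K'$ of side $P^{-5}$. Put $g=0$ on those contained in $\{|\nabla h|<P^{-2}\}$. In each of the others, choose a point $x_1$ with $|\nabla h(x_1)|\ge P^{-2}$, and vectors $e,\nu$ satisfying \eqref{strict} at $x_1$. On $K'$, the gradient and the Hessian of $h$ vary by at most $P^{-4}$. We seek $g$ on $K'$ in the form
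\[
g(x)=P^{-19}G(z),\qquad z=P^{10}x,\qquad G=G_0+\dots+G_J .
\]
Then $\nabla^2g=P\nabla^2G$, and $K'$ has side $P^5$ in the variable $z$.

Let $\chi_0(z)$ be a product of one dimensional cut-offs with values in $[0,1]$. We require it to vanish within distance $n^{-2}P^5$ of the boundary, and to equal one beyond twice that distance. Then $\chi_0=1$ on a proportion $1-o(1)$ of the cube, and
\[
|\nabla^i\chi_0|\le C(n^{5/2}P^{-5})^i\le P^{-2}\qquad(i=1,2,3).
\]
Let $m=\lfloor(n-4)/(3J)\rfloor$. Choose mutually orthogonal blocks of orthonormal coordinates $z^0\in\R^2$ and $z^1,\dots,z^J\in\R^{3m}$, all orthogonal to $e$ and $\nu$.

\emph{Step 2. Definition of $G$.} Fix a smooth $1$-periodic function $w\le0$ with $w''=1$ outside a very short interval in each period. Fix also a smooth periodic function $\beta_0(z^0)\in[0,1]$ which is supported where $w''(z^0_1)=w''(z^0_2)=1$ and equals one on a proportion at least $1-\eta/2$ of the plane. Put
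\[
G_0=\chi_0\big(w(z^0_1)+w(z^0_2)\big).
\]
Define $Y,\Theta:\R^{3m}\to\R^3$ by their components
\[
Y^i(z)=\frac1m\sum_{l=1}^m\sin(\sqrt{2m}\,z_{il}),\qquad
\Theta^i(z)=|\nabla Y^i|^2-1=\frac1m\sum_{l=1}^m\cos(2\sqrt{2m}\,z_{il}).
\]
Their first two derivatives are bounded by $C$, and their third derivatives by $C\sqrt n$. On the period torus each component has mean zero and variance $1/(2m)$.

Set $\mu=m^{-1/4}$, $\lambda_j=\mu^{1-j}$, $Y_j=Y(\lambda_jz^j)$, $\Theta_j=\Theta(\lambda_jz^j)$ and $\epsilon=10^{-3}/J$. Let $\vartheta$ be a smooth nondecreasing function, zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$. For $1\le j\le J$ define
\begin{gather*}
\chi_j=\vartheta(\chi_{j-1}\beta_{j-1})\,\vartheta\big(1-|\Theta_j|^2/\epsilon^2\big),\qquad\beta_j=\vartheta\big(1-|Y_j|^2/\mu^2\big),\\
\rho_j=(|Y_j|^2+\mu^2)^{1/2},\qquad G_j=-b_j\chi_j^3\rho_j^{-1/3},\qquad b_j=c_0^{\,j}\mu^{(1-j)/3}.
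\end{gather*}
The small absolute constant $c_0$ is fixed in Step 3. The supports of the $\chi_j$ decrease with $j$. By induction, $|\nabla^i\chi_j|\le C\lambda_j^i$ for $i=1,2$, and $|\nabla^3\chi_j|\le C\sqrt n\lambda_j^3$.

\emph{Step 3. Strictness.} Outside $\supp\chi_1$ we have $G=G_0$. There $|\nabla g|\le CP^{-9}$ and $|\nabla^2g|\le CP$. Since $z^0$ is orthogonal to $e$ and $\nu$, we also have $|\nabla^2g[e]|+|\nabla^2g[\nu]|\le C/P$. The direction of $\nabla(h+g)$ is within $CP^{-2}$ of $\pm e$. Rotating the pair $(e,\nu)$ by this angle shows that $h+g$ is $(1-C/P)$-strict.

Now consider $\supp\chi_1$. Put $\kappa_0=\chi_0$ and $\kappa_j=\frac13b_j\lambda_j^2\chi_j^3\rho_j^{-7/3}$ for $j\ge1$. Write $\nabla^2G_j=M_j+R_j$, where $M_0$ is $\kappa_0$ times the identity on the block $z^0$, and for $j\ge1$
\[
M_j=\kappa_j\lambda_j^{-2}(DY_j)^{\mathsf T}\Big(\mathrm{Id}-\frac73\,\frac{Y_j\otimes Y_j}{\rho_j^2}\Big)DY_j .
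\]
On $\supp\chi_j$, the three rows of $DY_j/\lambda_j$ are orthogonal and have squared lengths in $[1-\epsilon,1+\epsilon]$. Thus, for $0\le j\le J$, the matrix $M_j$ acts only on the block $z^j$, and
\begin{equation}\label{blocks}
M_j\ge-\tfrac43(1+\epsilon)\kappa_j,\qquad M_j\ge(1-\epsilon)\kappa_j\ \text{ on some two dimensional subspace of that block}.
\end{equation}

We have $|R_0|\le CP^{-2}$. For $j\ge1$ the product rule gives, with $X=\chi_j/\rho_j$,
\[
|R_j|\le Cb_j\lambda_j^2(X+1)\chi_j\rho_j^{-1/3},\qquad\kappa_j=\tfrac13b_j\lambda_j^2X^2\chi_j\rho_j^{-1/3}.
\]
Note that $\chi_j\rho_j^{-1/3}\le X^{1/3}$. Considering large and bounded $X$ separately, we get $|R_j|\le\epsilon\kappa_j+Cb_j\lambda_j^2$. On $\supp\chi_j$ we have $\chi_{j-1}\ge1/2$, and also $\rho_{j-1}\le2\mu$ if $j\ge2$. Hence $b_j\lambda_j^2\le Cc_0\kappa_{j-1}$ there. These constants do not depend on $c_0$. We fix $c_0$ so that $|R_j|\le\epsilon(\kappa_j+\kappa_{j-1})$.

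Let $\kappa=\max_j\kappa_j\ge1/2$. Since $|\nabla^2h|\le P/n$,
\[
\Big|P^{-1}\nabla^2(h+g)-\sum_jM_j\Big|\le(2J\epsilon+o(1))\kappa .
\]
The blocks are orthogonal, so $\sum_jM_j$ satisfies both bounds in \eqref{blocks} with $\kappa$ in place of $\kappa_j$. Every two dimensional subspace contains a unit vector orthogonal to any given direction. Since $\sqrt2-4/3>0.08$, it follows that
\begin{equation}\label{good}
h+g\text{ is }(P\kappa/20)\text{-strict on }\supp\chi_1,
\end{equation}
whatever the direction of its gradient.

\emph{Step 4. The subcubes.} The definitions give
\begin{equation}\label{Gbounds}
|\nabla G|+|\nabla^2G|\le C\mu^{-7J/3},\qquad|\nabla^3G|\le C\sqrt n\,\mu^{-10J/3}.
\end{equation}
Since $\mu^{-1}\le n^{1/4}$, this and Step 3 prove (i).

Choose $\ell'\asymp P^{-10}n^{-2}\mu^J$ so that $1/\ell'$ is an integer multiple of $JP^5$. Consider the set where $\chi_0=\beta_0=1$ and $|Y_j|,|\Theta_j|\le\mu/2$ for every $j$. By Chebyshev's inequality it occupies a proportion at least $1-\eta/2-o(1)$ of $K'$. Here averages over period cells may be used, because a cell has diameter at most $C\sqrt n$ in the variable $z$, whereas $K'$ has side $P^5\ge n^5$. All the $\chi_j$ equal one on this set. Select a proportion $1-\eta$ of the subcubes of $K$ of side $\ell'$, each of which meets one of these sets.

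On a selected cube, $\chi_J\ge1/2$ and $\rho_J\le2\mu$. By \eqref{good}, $h+g$ is $\sigma'$-strict there, with $\sigma'=cP\mu^{-7J/3}$. Moreover,
\[
\sigma'\ell'^2\asymp P^{-19}n^{-4}\mu^{-J/3},\qquad g\le-cP^{-19}\mu^{-J/3}\le-\sigma'\ell'^2 .
\]
Together with \eqref{Gbounds}, this shows that $h+g$ has type $(\sigma',n)$ there. Finally $\mu^{-J/3}\asymp n^{J/12}$, which gives (ii) for large $n$.
\end{proof}

\begin{theorem}\label{high}
Let $n\ge n_0$. For every smooth bounded domain $D\subset\R^n$ and all $T,\epsilon>0$, there are a compact set $\omega\subset D$ with $|D\setminus\omega|<\epsilon$, real coefficients $a_\alpha\in C_c^\infty(D\times[0,T])$, and a function $\psi\in C^\infty(\overline Q)$ such that
\[
L^*\psi=0,\qquad\psi=\Delta\psi=0\ \text{on }\Sigma,\qquad\psi=0\ \text{on }Q_\omega,\qquad\psi(t)\not\equiv0\ \text{for all }t\in[0,T].
\]
Consequently \eqref{state} with $F=0$ is neither null nor approximately controllable from $\omega$. In particular, the analogues of parts (ii) and (iii) of Theorem \ref{main} fail in dimension $n$.
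\end{theorem}

\begin{proof}
We may assume $\epsilon<|D|$. Constants may now depend on $n$.

\emph{Step 1. A tree of cubes.} Take a cube $K_0$ containing $\overline D$ in its interior. For large $C$, the function $h_{K_0}=|x|^2-C$ has type $(1,n)$ on $K_0$. Given a cube $K$ with a function $h_K$ and a type, Lemma \ref{gain} provides a perturbation $g_K$ and a division of $K$ into children. To every child we attach the function $h_K+g_K$. The selected children receive the type in part (ii), and we call them \emph{successes}. The others receive the type in part (i), and we call them \emph{failures}.

A uniformly distributed point $z\in K_0$ determines a chain of cubes $K_k(z)$, with parameters $\ell_k,\sigma_k,\Gamma_k,\Xi_k$. Successes occur independently, with probability $1-\eta$. Put $N_k=\sigma_k\ell_k^2$ and $X_k=\log_n(n\Gamma_k)$. Then $\log_n\Xi_k=J+20X_k$ and $\log_n(N_{k+1}/N_k)\ge V_k$, where
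\[
(X_{k+1},V_k)=
\begin{cases}
(2,\ J/12-60X_k)&\text{if }K_{k+1}(z)\text{ is a success},\\
(1+J+20X_k,\ -3J-60X_k)&\text{if it is a failure}.
\end{cases}
\]
The process $X_k$ starts afresh after every success. Its sum between two successes is integrable, because $20\eta<1$. The strong law of large numbers gives, almost surely,
\begin{equation}\label{lln}
\begin{aligned}
\frac1k\sum_{j<k}X_j&\to\bar X=\frac{2(1-\eta)+\eta(1+J)}{1-20\eta}<4,\\
\frac1k\sum_{j<k}V_j&\to\frac{J-1}{12}-3-60\bar X>0 .
\end{aligned}
\end{equation}

By Egorov's theorem there is a compact set $E\subset D$, with $|D\setminus E|<\epsilon$, on which the limits \eqref{lln} are uniform. Since $\sum(k+1)^{-2}<\infty$, we can also arrange, for a small $c>0$, that
\begin{equation}\label{margin}
\dist(z,\partial K_k(z))\ge c\,\ell_k/(k+1)^2\qquad\text{for all }z\in E,\ k\ge0 .
\end{equation}
Uniformly on $E$, \eqref{lln} implies $X_k=o(k)$, $\log(1/\ell_k)\asymp k$, and $\log(N_k/N_j)\ge c(k-j)-o(k)$ for $j\le k$. Hence, for some $c_*>0$ and as $k\to\infty$,
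\begin{equation}\label{asymp}
\Xi_k=\ell_k^{-o(1)},\qquad N_k\ge\ell_k^{-c_*},\qquad\sigma_k\le\ell_k^{-C},\qquad\sum_{j\le k}\Xi_j\sigma_j\ell_j\le\sigma_k\ell_k^{1-o(1)}.
\end{equation}

\emph{Step 2. Verification of \eqref{H}.} Define
\[
h=h_{K_0}+\sum_{K\cap E\neq\emptyset}g_K .
\]
The sum is locally finite off $E$. Fix $0<\delta<c_*/20$. Let $d=\dist(x,E)>0$ be small, and let $B=B(x,d^{1+\delta})$. Let $K_k$ be the cube of highest generation which contains $B$ and meets $E$.

Any cube $K$ which meets both $B$ and $E$ has side at least $d/(2\sqrt n)$. By Lemma \ref{gain}(i) and \eqref{asymp}, the support of $g_K$ is at distance at least $d^{1+o(1)}$ from $\partial K$. If that support meets $B$, then $B\subset K$. Therefore $h=h_{K_k}+g_{K_k}$ on $B$, and this function has type $(\sigma_k/2,\Xi_k)$ on $K_k$.

Next we compare $d$ with $\ell_k$. Clearly $d\le\sqrt n\,\ell_k$. By the maximality of $k$, some point $x'\in B$ lies in the interior of no child of $K_k$ which meets $E$. Given $z\in E$, let $j\le k+1$ be the first generation for which $x'$ is not interior to $K_j(z)$. Then $K_{j-1}(z)$ is $K_k$ or one of its ancestors. So the side of $K_j(z)$ is at least the side $\ell_{k+1}$ of the children of $K_k$. By \eqref{margin},
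\[
2d\ge\dist(x',E)\ge c\,\ell_{k+1}/(k+2)^2 .
\]
Each generation is finite, so $k\to\infty$ as $d\to0$. By \eqref{asymp}, $d=\ell_k^{1+o(1)}$.

Take $\sigma=\sigma_k/2$. The type of $h$ and \eqref{asymp} now give, on $B$,
\[
d^{-2-c_*+o(1)}\le\sigma\le d^{-C},\qquad h\le-d^{-c_*+o(1)},\qquad|\nabla^ih|\le\sigma d^{\,2-i-o(1)}\quad(i=1,2,3),
\]
and $h$ is $\sigma$-strict there. The hypotheses of Proposition \ref{realize} are satisfied.

\emph{Step 3. Conclusion.} Let $u$ be the solution given by that proposition. Put $\omega=E$ and $\psi(x,t)=u(x,T-t)$. The coefficients are smooth and compactly supported in space. The equation for $\psi$ can therefore be written as $L^*\psi=0$, for another operator $L$ of the form \eqref{L} with coefficients in $C_c^\infty(D\times[0,T])$. For every control $v$, the solution of \eqref{state} with $F=0$ and $\tau=0$ satisfies
\[
(y(T),\psi(T))=(y_0,\psi(0))+\int_Qf\psi .
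\]
Thus the reachable states lie in a closed affine hyperplane. This hyperplane misses zero when $f=0$ and $y_0=\psi(0)$. It also misses zero when $y_0=0$ and $f\in C_c^\infty(Q)$ satisfies $\int_Qf\psi\ne0$.
\end{proof}

\end{document}
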